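# Four Nodes at a Time: Class Discovery in Omniassortative Hypergraphs of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group interactions can carry structure that pairwise interactions miss. The size of the smallest group in which that structure appears governs how much data an efficient algorithm needs to find it. We determine this size for the Omni-Hype-SMT model of Hood, De Bacco and Schein. For any hyperedge order and any numbers of classes and communities, every distinction between classes is already visible in the co-occurrences of four nodes, and sometimes in nothing smaller. A signal of strength $s$ in whole hyperedges leaves a signal of at least $(s/8)^3$ in quadruples, and the exponent 3 is optimal. We also find the exact group size required when the classes are linearly dependent. As a consequence, a spectral algorithm recovers separated classes of $N$ nodes from $N^2\log N$ hyperedges at every order $4\le d=o(\sqrt N)$, whereas worst-case guarantees for general block models require about $N^{d/2}$. A lower bound for low-degree polynomials matches the exponent 2.

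## I. Introduction

Hypergraphs record interactions among many units at once. A common way to analyze them is to project each hyperedge onto its pairs and cluster the resulting graph. Methods that rely on pairwise signal have strong guarantees [1, 2], but they fail when the classes leave no trace in pairs. Methods that flatten the entire adjacency tensor avoid this failure [3]. In the worst case, however, they need about $N^{d/2}$ hyperedges of order $d$ on $N$ nodes, which is out of reach for the orders found in real data.

Feldman, Perkins and Vempala explained this tradeoff for planted constraint satisfaction problems [4, 5]. If two hidden classes first become correlated in groups of $\ell$ nodes, then $O(N^{\ell/2}\log N)$ observations suffice, and statistical-query algorithms need nearly that many. For an unrestricted block model, $\ell$ can be as large as $d$.

Hood, De Bacco and Schein [6] introduced a family between assortative models [7] and unrestricted ones. Nodes belong to *classes*, and classes interact within *communities*. The *semi-assortative* version has a class affinity tensor that is a non-negative combination of tensor powers. The *omniassortative* version keeps this form off the diagonal and leaves the diagonal free. Its authors motivate the model partly by the information that pairwise projections discard. This raises a question that, to our knowledge, has not been asked: how many nodes must one examine together to see the classes of an omniassortative hypergraph?

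The answer is four. The key observation is that two members from different classes certify that a hyperedge lies off the diagonal. Given such a pair, any two further members behave assortatively, so the contributions of different communities cannot cancel.

We turn this observation into an inequality whose constant is independent of the order and of the numbers of classes and communities. We then give an exact formula for linearly dependent classes and derive the computational consequences. The inequality and the formula are the main contributions. The supporting techniques are established: hiding structure by matching moments is quiet planting [8], our polynomial certificates follow classical moment theory [9], the algorithm adapts a reduction of Florescu and Perkins [10], and the lower bound uses the low-degree method [11]. Reconstructing the hyperedges themselves from a projection [12] is a different problem.

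## II. Results

### A. Motivating groups larger than pairs: two examples

Both examples have two classes, $a$ and $b$. Write $\mathbf v_t=(t,1-t)$. We normalize the affinity tensor $\Lambda$ to be the joint law of the classes of a hyperedge's $d\ge4$ members.

**A rare class hidden from pairs.** Put $t=1/d$ and

$$\Lambda=\tfrac34\,\mathbf v_t^{\otimes d}+\tfrac38\,\mathbf v_{2t}^{\otimes d}-\tfrac18\,\mathbf v_0^{\otimes d}.\tag{1}$$

The last term changes one diagonal entry, which stays positive because $(1-1/d)^d\ge1/4$. The tensor is therefore omniassortative. One member is in class $a$ with probability $3t/2$, and two given members are both in it with probability $9t^2/4$. Hence the classes of any two members are independent.

The classes nevertheless behave differently. For large $d$, a member of class $a$ has no companion in $a$ with probability about $0.25$. For a member of class $b$, the probability is about $0.20$.

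**Balanced classes hidden from triples.** For $0<u<1$, put

$$\Lambda=\frac{\mathbf v_{(1+u)/2}^{\otimes d}+\mathbf v_{(1-u)/2}^{\otimes d}-u^2\big(\mathbf v_0^{\otimes d}+\mathbf v_1^{\otimes d}\big)}{2(1-u^2)}.\tag{2}$$

The diagonal is non-negative when $u^2\le2^{1-d}$, and for every $u$ when $d=4$. Encode the classes as $\pm1$. The product of $j$ members' classes has mean zero for odd $j$ and mean $(u^j-u^2)/(1-u^2)$ for even $j$. Any three members are thus independent, while the product of four has mean $-u^2$.

We show below that no third example continues this sequence.

### B. Measuring what small groups reveal

**The model.** Different orders form independent Poisson layers, so we fix one order $d$. Our statements apply layer by layer. The omniassortative tensor of [6, Supplementary Note 1] is

$$\Lambda=\sum_{c=1}^C\gamma_c\,\mathbf e_c^{\otimes d}+\sum_{k=C+1}^K\gamma_k\Big(\mathbf w_k^{\otimes d}-\sum_{c=1}^C w_{ck}^d\,\mathbf e_c^{\otimes d}\Big).\tag{3}$$

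Here $\gamma_k\ge0$, and each $\mathbf w_k$ is a probability vector over the $C$ classes. Communities $k\le C$ are *pure*, with $\mathbf w_k=\mathbf e_k$. We call the others *mixed*. The semi-assortative tensors are those of the form $\sum_k\gamma_k\mathbf w_k^{\otimes d}$.

Scale $\Lambda$ to sum to one, and let the columns of the non-negative $N\times C$ membership matrix $\Theta$ sum to one. Draw $(c_1,\dots,c_d)$ from $\Lambda$, then draw each node $i_r$ independently from column $c_r$ of $\Theta$. Repeat this a $\mathrm{Poisson}(m)$ number of times and discard tuples with a repeated node. The result is the Poisson hypergraph of [6]. Our structural statements concern the tuple before discarding, and the analysis of the algorithm accounts for the difference.

**Visibility order.** Let $B_j$ be the law of $(i_1,\dots,i_j)$, arranged as an $N\times N^{j-1}$ matrix with rows indexed by $i_1$. The column spaces of these matrices grow with $j$ and lie in that of $\Theta$. The *visibility order* is the least $j\ge2$ for which $B_j$ and $B_d$ have the same column space. At that order, two nodes with the same law of $j-1$ companions have the same law of all their companions.

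**Signal.** For a function $h:[C]\to[-1,1]$, define

$$s_j(h)=\mathbb E\,\big|\mathbb E[h(c_1)\mid c_2,\dots,c_j]\big|=\max_{|\phi|\le1}\mathbb E\big[h(c_1)\phi(c_2,\dots,c_j)\big].\tag{4}$$

This measures how well $j-1$ companions predict $h(c_1)$, and $s_2\le\dots\le s_d\le1$.

The main case compares two classes with frequencies $0<\pi_a\le\pi_b$. Let $\delta_j(a,b)$ be the total variation distance between the laws of $(c_2,\dots,c_j)$ given $c_1=a$ and given $c_1=b$. Then

$$s_j(h)=2\pi_a\,\delta_j(a,b)\qquad\text{for}\qquad h=\mathbf 1_a-(\pi_a/\pi_b)\mathbf 1_b.\tag{5}$$

### C. Four nodes reveal the classes at every order

**A universal inequality.** Every omniassortative tensor of order $d\ge4$ satisfies

$$s_d(h)\le 8\,s_4(h)^{1/3}\tag{6}$$

for every $h$ (Theorem A.1). Example (1) shows that the exponent cannot be improved.

The same theorem limits what smaller groups can miss. Pairs miss nothing in the semi-assortative model, and at most $O(d^{-1/2})$ in the omniassortative one. When two classes are compared, triples miss only a signal that is exponentially small in $d$.

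**The exact visibility order.** Suppose $\Theta$ has rank $\rho\ge2$ and there is at least one mixed community. Then the largest possible visibility order is exactly

$$\min\{\,d,\;K-\rho+2,\;2(C-\rho)+4\,\}\tag{7}$$

(Theorem A.2). The theory in [6] assumes $\rho=C$, which gives Table 1.

| Affinity tensor | Largest visibility order |
|---|---|
| Strictly or semi-assortative | 2 |
| Omniassortative, one mixed community | 3 |
| Omniassortative, two or more mixed communities | 4 |
| Unrestricted | $d$ |

**Table 1. Expressivity and the size of informative groups**, for $d\ge4$ and full-rank $\Theta$. The last row is attained by parity constraints [4].

The number four depends on negative rates being confined to linearly independent classes. With arbitrary signed rates, every symmetric tensor is representable [13]. By (7), each linear dependence among the classes can raise the visibility order by two.

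### D. Efficient recovery and its limits

**Recovery.** We link two nodes when they occur in different hyperedges with the same three companions. The expected adjacency matrix of this graph is positive semidefinite, even for a disassortative hypergraph, and by (6) it separates the classes. Under regularity conditions on $\Theta$, this yields exact recovery from $N^2\log N$ hyperedges (Theorem A.3). For overlapping classes, it recovers the column space of $\Theta$. The algorithm does not need to know $K$ or estimate the communities. At $d=16$, the largest order in the DAWN data of [6], the worst-case exponent falls from 8 to 2.

**A computational gap.** In example (2), exhaustive search detects the classes from $O(N)$ hyperedges. Yet when $m\le N^{2-\varepsilon}$, with $0<\varepsilon<1$, polynomials of degree $o(N^\varepsilon)$ cannot separate the hypergraph from one without classes (Theorem A.4).

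For $d=4$ there is also a direct reduction. Take random parity equations on four $\pm1$ variables, each correct with probability $(1+u^2)/2$, and keep those whose right side is $-1$. The result is example (2). Recovering the classes efficiently from $N^{2-\varepsilon}$ hyperedges would therefore solve noisy 4-XOR below its conjectured threshold [4].

## III. Conclusions

Freeing the diagonal of the affinity tensor lets classes hide from pairs and from triples, but never from quadruples. The omniassortative model therefore contains computationally hard instances, yet the exponent of its data requirement does not grow with the order.

These are worst-case results. Exact hiding requires tuned parameters, and at high order it involves rare or faint classes. The lower bound covers low-degree polynomials and does not rule out all efficient algorithms. We do not know whether the EM algorithm of [6], from a random start, succeeds with as few hyperedges as the spectral method. Efficient recovery of the communities themselves, when they are numerous, is a separate question.

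## References

1. D. Ghoshdastidar, A. Dukkipati, Consistency of spectral hypergraph partitioning under planted partition model. *Ann. Statist.* **45** (2017).
2. L. Stephan, Y. Zhu, Sparse random hypergraphs: non-backtracking spectra and community detection. *FOCS* (2022).
3. Z. T. Ke, F. Shi, D. Xia, Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.
4. V. Feldman, W. Perkins, S. Vempala, On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* **47** (2018).
5. V. Feldman, W. Perkins, S. Vempala, Subsampled power iteration: a unified algorithm for block models and planted CSP's. *NeurIPS* (2015).
6. J. Hood, C. De Bacco, A. Schein, Broad spectrum structure discovery in large-scale higher-order networks. arXiv:2505.21748.
7. M. Contisciani, F. Battiston, C. De Bacco, Inference of hyperedges and overlapping communities in hypergraphs. *Nat. Commun.* **13** (2022).
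8. F. Krzakala, L. Zdeborová, Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.* **102** (2009).
9. S. Karlin, W. J. Studden, *Tchebycheff Systems* (Interscience, 1966).
10. L. Florescu, W. Perkins, Spectral thresholds in the bipartite stochastic block model. *COLT* (2016).
11. D. Kunisky, A. S. Wein, A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
12. A. Morgan, C. Guo, Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268.
13. S. Janson, T. Konstantopoulos, L. Yuan, On a representation theorem for finitely exchangeable random vectors. arXiv:1410.1777.
14. J. A. Tropp, User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** (2012).

## IV. Methods

### A. The recovery algorithm

The input is $C$ and the list of hyperedges, with multiplicities.

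1. Take two disjoint random samples of hyperedges, with independent $\mathrm{Poisson}(\frac13N^2\log N)$ sizes. Order each hyperedge at random. Call its first node the *head* and the next three its *context*. Let $Y$ and $Y'$ be the $N\times N^3$ head–context count matrices of the two samples.
2. For each context that occurs exactly twice in $Y$, with heads $i$ and $j$, add $\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ to an initially zero matrix $G$. Let $\Pi$ project onto the eigenvectors of the $C$ largest eigenvalues of $G$.
3. Divide each row of $Y'\Pi^{\otimes3}$ by its sum. Group the rows into $C$ clusters by Euclidean single linkage.

Each row in step 3 can be stored in $C^3$ coordinates, and the running time is polynomial.

### B. The detection problem

Let $\Lambda$ be a symmetric probability tensor on two labels, with positive marginal $\pi$. Put $\psi=\Lambda/\pi^{\otimes d}$ entrywise, and $\bar\mu=m/\binom Nd$. Under the *planted* law $\mathbb P_1$, nodes receive independent labels $z_i\sim\pi$, and each $d$-set $S$ independently receives a $\mathrm{Poisson}(\bar\mu\,\psi(z_S))$ count. Under the *null* law $\mathbb P_0$, all counts are independent $\mathrm{Poisson}(\bar\mu)$. Define

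$$\mathrm{Adv}_R=\sup_f\frac{\mathbb E_1f-\mathbb E_0f}{\sqrt{\mathrm{Var}_0f}},$$

over non-constant polynomials $f$ of degree at most $R$ in the counts.

Rescaling the classes preserves the form (3). For example (2), the planted hypergraph is therefore omniassortative given its labels, and with high probability it meets the regularity and separation conditions of Theorem A.3.

## Supplementary Note 1: Theoretical properties

### A. Summary of results

**Theorem A.1 (Signal in small groups).** *Let $\Lambda$ be a probability tensor of the form (3) with $d\ge4$, and let $|h|\le1$. Write $s_j=s_j(h)$.*

- *(a) We have $s_d\le8s_4^{1/3}$. No such inequality holds with an absolute constant and an exponent larger than $1/3$.*
- *(b) We have $s_d\le(s_2+4/d)^{1/2}+2/d$. If $\Lambda$ is semi-assortative, then $s_d\le s_2^{1/2}$.*
- *(c) If $h$ is as in (5), then $s_d\le12s_3^{1/3}+26\cdot2^{-d/3}$.*

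The next two lemmas supply the polynomials used for dependent classes.

**Lemma A.1.** *Let $X$ be a set of at most $n$ points whose affine hull has dimension $\rho-1$. A signed measure on $X$ that annihilates all polynomials of degree at most $n-\rho+1$ is zero.*

**Lemma A.2.** *Let $V$ be a set of at most $\rho+\kappa$ points whose convex hull $\mathcal P$ has dimension $\rho-1\ge1$. Some polynomial of degree at most $2\kappa+2$ vanishes on $V$ and is positive on $\mathcal P\setminus V$.*

**Theorem A.2 (Visibility order).** *Fix $d\ge3$ and $K>C\ge\rho\ge2$. The maximum visibility order over models (3) with $\operatorname{rank}\Theta=\rho$ is given by (7).*

**Theorem A.3 (Recovery).** *Fix $C$, $L$ and $\delta>0$. Let $N\to\infty$, with $K$ arbitrary, $4\le d=o(\sqrt N)$ and $m\ge N^2\log N$. Suppose $\theta_{ic}\le L/N$ for all $i,c$, and the smallest singular value of $\Theta$ is at least $1/(L\sqrt N)$.*

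- *(a) Suppose $s_d(h)\ge\delta$ whenever $\|h\|_\infty=1$. Then $\|\Pi-\Pi_\Theta\|\to0$ in probability, where $\Pi_\Theta$ projects onto the column space of $\Theta$.*
- *(b) Suppose instead that every node belongs to one class, that $\mathbb P(i_1=i)\ge1/(LN)$ for all $i$, and that $\delta_d(a,b)\ge\delta$ for all $a\ne b$. Then the algorithm returns the exact partition with probability tending to one.*

**Theorem A.4 (Detection).** *In the detection problem, fix $d$, $\ell\ge3$ and $\Lambda\ne\pi^{\otimes d}$ such that any $\ell-1$ coordinates are independent under $\Lambda$.*

- *(a) If $1\le R=o(N)$ and $mR^{\ell/2-1}=o(N^{\ell/2})$, then $\mathrm{Adv}_R\to0$.*
- *(b) If $m\ge2N/\mathrm{KL}(\Lambda\,\|\,\pi^{\otimes d})$, then some test has both error probabilities tending to zero.*

Example (2) has $\ell=4$. Theorem A.4 also applies to the rank-two constructions in the proof of Theorem A.2.

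### B. Proofs

**Proof of Theorem A.1.** Put
$$Z_k=1-\sum_cw_{ck}^d,\qquad \Delta_k=1-\sum_cw_{ck}^2.$$
We sample from $\Lambda$ in two stages. First choose a community $k$, with probability $\gamma_k$ if it is pure and $\gamma_kZ_k$ if it is mixed. If $k$ is pure, set every $c_r=k$. Otherwise draw the $c_r$ independently from $\mathbf w_k$, conditioned on not all being equal.

Let $H_k=\sum_ch(c)w_{ck}$, and let $H$ be its value at the random community. Let $q_k=\mathbb P(c_2\ne c_3\mid k)$. This equals $\Delta_k/Z_k$ for mixed $k$ and zero for pure $k$.

*Step 1: the four-node identity.* Condition on $(k,c_3,\dots,c_d)$ with $c_3\ne c_4$. The constraint is already satisfied, so $c_1$ and $c_2$ are independent draws from $\mathbf w_k$. Hence

$$Q:=\mathbb E[H^2q_k]=\mathbb E\big[h(c_1)h(c_2)\mathbf 1(c_3\ne c_4)\big]\le s_4.\tag{S1}$$

*Step 2: a bound for small orders.* Let $F$ be the event that $c_2,\dots,c_d$ are not all equal. On $F$, the conditional law of $c_1$ given $(k,c_2,\dots,c_d)$ is $\mathbf w_k$.

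For $|\phi|\le1$, the difference $\phi(c_2,\dots,c_d)-\phi(c_2,\dots,c_2)$ vanishes off $F$ and has absolute value at most 2. Thus $s_d\le s_2+2\,\mathbb E[|H|\mathbf 1_F]$. Since $\mathbf 1_F\le\sum_{r\ge3}\mathbf 1(c_r\ne c_2)$, Cauchy–Schwarz gives

$$s_d\le s_2+2\sqrt{dQ}.\tag{S2}$$

*Step 3: a bound for large orders.* The conditional law of $c_1$ differs from $\mathbf w_k$ only when $k$ is mixed and $F$ fails. In that case $c_1$ is the single odd one out, which has probability at most $1/d$ by symmetry. So every function $\phi(k,c_2,\dots,c_d)$ with $|\phi|\le1$ satisfies

$$\big|\mathbb E[(h(c_1)-H)\phi]\big|\le2/d.\tag{S3}$$

In particular, $s_d\le\mathbb E|H|+2/d$.

For a mixed community $k$, let $c_*$ be a class of largest weight $w_*$. Since $1-w_*\le\Delta_k\le q_k$, we have
$$\mathbb P(c_2\ne c_*\mid k)\le\frac{1-w_*}{Z_k}\le q_k,\qquad |H_k-h(c_*)|\le2q_k.$$
If $|H_k|>4q_k$, then $q_k<1/4$ and $h(c_*)$ has the sign of $H_k$. It follows that
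$$\mathbb E[H\operatorname{sgn}h(c_2)\mid k]\ge|H_k|/2.$$
This also holds for pure $k$. For every remaining $k$, the left side is at least $-|H_k|$. Averaging over $k$,
$$\tfrac12\mathbb E|H|\le\mathbb E[H\operatorname{sgn}h(c_2)]+\tfrac32\,\mathbb E\big[|H|\,\mathbf 1(|H|\le4q_k)\big].$$

The first expectation on the right is at most $s_2+2/d$, by (S3). The second is at most $(4Q)^{1/3}$ by Jensen's inequality, because $|H|^3\le4H^2q_k$ on that event. Therefore

$$s_d\le2s_2+6/d+3(4Q)^{1/3}.\tag{S4}$$

*Part (a).* Use (S2) if $dQ^{1/3}\le9$, and (S4) otherwise. In both cases,

$$s_d\le2s_2+6Q^{1/3}.\tag{S5}$$

Since $s_2\le s_4\le1$ and $Q\le s_4$, this proves (6).

For optimality, take example (1) and $h=\mathbf 1_a-3t/2$. Contracting one index with $h$ gives
$$s_j=\frac{3t}{16}\Big\|\mathbf v_0^{\otimes(j-1)}-2\mathbf v_t^{\otimes(j-1)}+\mathbf v_{2t}^{\otimes(j-1)}\Big\|_1.$$
For $j=4$, the entries are second differences of fixed cubics, so $s_4=O(t^3)$. For $j=d$, the entry $(b,\dots,b)$ tends to $(1-e^{-1})^2$. Hence $s_d$ is at least a constant multiple of $t$ as $t=1/d\to0$.

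*Part (b).* Apply (S3) with $\phi=h(c_2)$ and with $\phi=H$. Since $\mathbb E[Hh(c_2)]=\mathbb E[Hh(c_1)]$, we obtain
$$\mathbb EH^2\le\mathbb E[h(c_1)h(c_2)]+4/d\le s_2+4/d.$$
Now use $s_d\le\mathbb E|H|+2/d$. A semi-assortative tensor can be sampled without any conditioning, and then (S3) holds with zero on the right.

*Part (c).* The claim is trivial for $d<10$, so assume $d\ge10$. By (3),

$$s_3\ge\mathbb E\big[h(c_1)h(c_2)\mathbf 1(c_3\ne b)\big]=\gamma_a+\sum_{k>C}\gamma_k\big[H_k^2(1-w_{bk})-w_{ak}^d\big].\tag{S6}$$

Fix $k$ and write $x=w_{ak}$ and $x_0=1/2+1/d$. For every class $c$, we have $2x(1-x)\le\Delta_k\le2(1-w_{ck})$. There are two cases.

- If $x\le x_0$, then $x^{d-1}\le e^22^{1-d}$ and $\Delta_k\ge0.8x$. The bracket in (S6) is thus at least $H_k^2\Delta_k/2-20\cdot2^{-d}\Delta_k$.
- If $x\ge x_0$, then $x^{(d-2)/2}\le2x-1\le H_k$. The first inequality holds at $x=1$, holds at $x_0$ because $e^2d^2\le2^d$, and extends between them by convexity. Since $1-w_{bk}\ge x$, the bracket is at least $H_k^2x(1-x)\ge H_k^2\Delta_k/4$.

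Now $\sum_{k>C}\gamma_kH_k^2\Delta_k=Q$ and $\sum_{k>C}\gamma_k\Delta_k=\mathbb P(c_1\ne c_2)\le1$. Hence $Q\le4s_3+80\cdot2^{-d}$, and (S5) gives the claim. ∎

**Proof of Lemma A.1.** Extend any $x\in X$ to an affine basis contained in $X$. The barycentric coordinate of $x$ vanishes at the other basis points. For each of the at most $n-\rho$ remaining points, multiply by an affine function that vanishes there but not at $x$. The product has degree at most $n-\rho+1$ and vanishes on $X$ everywhere except at $x$. So the measure has no mass at $x$. ∎

**Proof of Lemma A.2.** Choose $\rho$ affinely independent vertices of $\mathcal P$, and use barycentric coordinates $y_1,\dots,y_\rho$ with respect to them.

If $\mathcal P$ is a simplex, then $\sum_{i<j}y_iy_j$ vanishes at its vertices and is positive on the rest of $\mathcal P$. Multiply it by the squared distances to the at most $\kappa$ other points of $V$.

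Otherwise, let $v$ be a further vertex. No three vertices are collinear, so $v$ has at least three nonzero coordinates. Consider the quadrics $\sum_{i<j}a_{ij}y_iy_j$ that vanish at $v$. At a common zero $y$, there is a scalar $\lambda$ with $y_iy_j=\lambda v_iv_j$ for all $i\ne j$. If $\lambda=0$, then $y$ is a basis vertex. If $\lambda\ne0$, then $y$ and $v$ have the same support, and any two of the ratios $y_i/v_i$ on it have product $\lambda$. There are at least three ratios, so they are equal, and $y=v$.

The sum of squares of a basis of these quadrics is therefore a quartic that vanishes exactly at the $\rho+1$ chosen vertices. Multiply it by the squared distances to the at most $\kappa-1$ other points of $V$. ∎

**Proof of Theorem A.2.** Put $\kappa=C-\rho$, and let $V$ be the set of columns of $\Theta$. By (3), the law of $(i_1,\dots,i_d)$ is $\int x^{\otimes d}\,d\nu(x)$ for a signed measure $\nu$. This measure gives mass $\gamma_k$ to $\Theta\mathbf w_k$ for each $k>C$, and mass

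$$\tilde\gamma_c=\gamma_c-\sum_{k>C}\gamma_kw_{ck}^d\tag{S7}$$

to column $c$. It is supported on $\operatorname{conv}V$ and is non-negative off $V$.

For $f\in\mathbb R^N$, let $\nu_f$ be $\nu$ multiplied by the function $\langle f,x\rangle$. The coordinates of $x$ sum to one. Hence $f^\top B_j=0$ exactly when $\nu_f$ annihilates all polynomials of degree at most $j-1$.

*Upper bound.* The bound $d$ is immediate. For each of the other two values $j$ in (7), when $j\le d$, we show that $f^\top B_j=0$ forces $\nu_f=0$, and hence $f^\top B_d=0$.

For $j=K-\rho+2$, apply Lemma A.1 to the points $\Theta\mathbf w_1,\dots,\Theta\mathbf w_K$.

For $j=2\kappa+4$, take the polynomial $g$ of Lemma A.2. Since $\langle f,x\rangle g(x)$ has degree at most $j-1$,
$$\int\langle f,x\rangle^2g(x)\,d\nu(x)=0.$$
Points of $V$ contribute zero, and all other contributions are non-negative. So $\nu_f$ is supported on $V$, and Lemma A.1 applied to $V$ gives $\nu_f=0$.

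*Lower bound.* Adding an isolated class with its own nodes and pure community raises $K$, $C$ and $\rho$ by one. This leaves (7) unchanged and cannot lower the visibility order. We may therefore take $\rho=2$, so that (7) equals $\ell=\min\{d,K,2C\}\ge3$.

Split the nodes into two groups. Identify $t\in[0,1]$ with the distribution that gives mass $t$ to the first group and is uniform within each group. Choose $0=t_1<\dots<t_\ell=1$ and $\tau\in(t_2,t_3)$. Let $\nu$ give $t_r$ the Lagrange weight
$$\nu_r=\prod_{s\ne r}\frac{\tau-t_s}{t_r-t_s}.$$
Then $\int p\,d\nu=p(\tau)$ whenever $\deg p\le\ell-1$. The negative weights are those with $r=1$ or with $r\ge4$ even.

Place classes at the points of negative weight and at $t_\ell$. This uses $\lceil\ell/2\rceil\le C$ classes. Place a mixed community at $t_2$. Since $\ell\le K$, each remaining point can be given an unused class or mixed community. Any that are still unused receive arbitrary positions and zero mass in $\nu$.

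The classes include both endpoints, so $t_2$ is a convex combination of all $C$ classes with positive weights. Use these weights for its community. As $\tau\to t_2$, we have $\nu_2\to1$ while every other weight tends to zero. The rates $\gamma_c$ determined by (S7) are then positive, so $\nu$ comes from a model (3).

Finally, choose $f$ with $\langle f,x\rangle=t-\tau$. Then $f^\top B_{\ell-1}=0$, and in fact any $\ell-1$ group labels are independent. Let $\omega(t)=\prod_r(t-t_r)$. The polynomial $\omega(t)-\omega(\tau)$ has degree $\ell$, is divisible by $t-\tau$, and has integral $-\omega(\tau)\ne0$. Thus $f^\top B_\ell\ne0$. ∎

**Proof of Theorem A.3.** Write $B=B_4$ and $\lambda=L/N$, and let $B_i$ denote row $i$. Estimates involving the data hold in probability.

*Step 1: discarded tuples.* Given the classes, the nodes are independent and take each value with probability at most $\lambda$. So $B$ has entries at most $\lambda^4$, row sums at most $\lambda$, and column sums at most $\lambda^3$. Also $\|B\|_F\le\lambda^2$.

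Let $B'$ be the contribution to $B$ from $d$-tuples with no repeated node. Each row of $B-B'$ is non-negative and sums to at most $d^2\lambda^2$. Hence

$$\max_i\|B_i-B_i'\|_2\le d\lambda^3=o(N^{-5/2}),\qquad\|B-B'\|_F=o(N^{-2}).\tag{S8}$$

A tuple is discarded with probability at most $d^2\lambda=o(1)$, so with probability tending to one there are enough hyperedges for both samples. We may thus treat $Y$ and $Y'$ as independent matrices of independent Poisson counts. Each has mean $nB'$, where $n\sim\frac13N^2\log N$.

*Step 2: the eigenvectors.* Let $X_T$ be the contribution of context $T$ to $G$. These matrices are independent and have norm at most 2. If $\mathbf b_T$ is column $T$ of $B'$, then
$$\mathbb EX_T=e^{-n\|\mathbf b_T\|_1}\,n^2\,\mathbf b_T\mathbf b_T^\top.$$
Since $n\lambda^3\to0$, (S8) gives $\|\mathbb EG-n^2BB^\top\|=o(n^2N^{-4})$.

When the heads are $i$ and $j$, we have $X_T^2\preceq2(\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top)$. Therefore
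$$v:=\Big\|\sum_T\mathbb EX_T^2\Big\|\le2n^2\lambda^4=O(\log^2N).$$
The matrix Bernstein inequality [14] gives $\|G-\mathbb EG\|=O(\sqrt{v\log N}+\log N)$ with probability at least $1-1/N$. As $n^2N^{-4}$ has order $\log^2N$, it follows that
$$\eta:=\|G/n^2-BB^\top\|=o(N^{-4}).$$

The matrix $B$ has rank at most $C$. By Weyl's inequality, eigenvalue number $C+1$ of $G/n^2$ is at most $\eta$. Every unit vector $y$ with $\Pi y=0$ thus satisfies $\|B^\top y\|_2^2\le2\eta$, and

$$\|(I-\Pi)B\|_F\le\sqrt{2C\eta}=o(N^{-2}).\tag{S9}$$

*Part (a).* Write $B=\Theta\Lambda_4(\Theta^\top)^{\otimes3}$, where $\Lambda_4$ is the $C\times C^3$ matrix of the law of $(c_1,\dots,c_4)$. By (6) and homogeneity,
$$\|h^\top\Lambda_4\|_1\ge(\delta/8)^3\|h\|_\infty.$$
The smallest singular value of $\Lambda_4$ is therefore bounded below, independently of $d$ and $K$. So $B$ has the column space of $\Theta$, and its $C$th singular value is at least a constant multiple of $N^{-2}$. Now (S9) gives $\|(I-\Pi)\Pi_\Theta\|\to0$. The two projections have equal rank, which proves (a).

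*Part (b).* The law of $(i_1,\dots,i_4)$ is symmetric. Projecting its last three indices one at a time gives
$$\|B(I-\Pi^{\otimes3})\|_F\le3\|(I-\Pi)B\|_F.$$
Also $B_i=\boldsymbol\theta_i^\top\Theta^\dagger B$, where $\Theta^\dagger$ is the pseudoinverse, and $\|\boldsymbol\theta_i^\top\Theta^\dagger\|_2=O(N^{-1/2})$. By (S9), the rows of $B(I-\Pi^{\otimes3})$ have norm $o(N^{-5/2})$, uniformly in $i$.

The sample $Y'$ is independent of $\Pi$, and $\Pi^{\otimes3}$ has trace $C^3$. Hence
$$\mathbb E\big\|(Y'/n-B')\Pi^{\otimes3}\big\|_F^2\le N\lambda^4C^3/n=o(N^{-5}).$$
Markov's inequality and (S8) now give
$$\max_i\big\|(Y'\Pi^{\otimes3})_i/n-B_i\big\|_2=o(N^{-5/2}).$$

The row sums are thus estimated to within $o(1/N)$, and the true row sums are at least $1/(LN)$. Since $\|B_i\|_2\le\lambda^{5/2}$, each normalized row is within $o(N^{-3/2})$ of $p_i=B_i/\|B_i\|_1$ in Euclidean norm, uniformly in $i$.

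The vector $p_i$ depends only on the class of $i$. For nodes in different classes $a$ and $b$,
$$\|p_i-p_j\|_2\ge N^{-3/2}\|p_i-p_j\|_1=2\delta_4(a,b)\,N^{-3/2}.$$
The hypotheses imply $\pi_c\ge L^{-2}$ for every class. So (5) and (6) give $\delta_4(a,b)\ge\delta^3/(128L^4)$. With probability tending to one, every estimated distance within a class is smaller than every estimated distance between classes. Single linkage then returns the partition. ∎

**Proof of Theorem A.4.** *Part (a).* Put $g=\psi-1$. The orthonormal Charlier polynomial of degree $j$ for $\mathrm{Poisson}(\bar\mu)$ has mean $(\sqrt{\bar\mu}\,g)^j/\sqrt{j!}$ under $\mathrm{Poisson}(\bar\mu(1+g))$. Products of these polynomials form an orthonormal basis under $\mathbb P_0$. Parseval's identity and the multinomial theorem give

$$\mathrm{Adv}_R^2=\sum_{k=1}^R\frac{m^k}{k!}\;\mathbb E_{S_1,\dots,S_k}\Big(\mathbb E_z\prod_{r=1}^kg(z_{S_r})\Big)^2,$$

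where the $S_r$ are independent uniform $d$-sets.

The function $g$ has conditional mean zero given any $\ell-1$ labels. So the inner expectation vanishes unless every $S_r$ shares at least $\ell$ nodes with the union of the others. Reveal the $kd$ nodes one at a time. In the non-vanishing case, at least $k\ell/2$ of them repeat an earlier node. For large $N$, each does so with conditional probability at most $2kd/N\le1$. This case therefore has probability at most $2^{kd}(2kd/N)^{k\ell/2}$.

Using $k!\ge(k/e)^k$, the $k$th term is at most
$$\big(M\,m\,R^{\ell/2-1}N^{-\ell/2}\big)^k,$$
where $M$ depends only on $d$ and $\Lambda$. The sum tends to zero.

*Part (b).* Let $\mathcal L_z$ be the likelihood ratio of a labeling $z$ against $\mathbb P_0$. Reject the null when $\max_z\mathcal L_z\ge3^N$. Under $\mathbb P_0$, Markov's inequality and a union bound make this probability at most $(2/3)^N$. Under $\mathbb P_1$, the law of large numbers gives $m^{-1}\log\mathcal L_z\to\mathrm{KL}(\Lambda\,\|\,\pi^{\otimes d})$ in probability at the true labeling. Since $2>\log3$, the test rejects with probability tending to one. ∎
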